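\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\pair}[1]{\langle #1\rangle}
\DeclareMathOperator{\last}{last}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{definition}{Definition}

\begin{document}

\title{Probability, teams and lists in language learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A language learner reads positive examples of an enumerable set and has to converge to a program that enumerates this set. Suppose that a probabilistic learner succeeds with probability $p$. How many deterministic guesses are needed to replace it? We consider two versions of this question.

First, we may use a team of deterministic learners, one of which must succeed. For learning functions Pitt proved that the right team size is $\lfloor 1/p\rfloor$. For languages this answer is known to be wrong. We show that the right size is exactly $\lfloor 2/p\rfloor-1$ (Corollary~\ref{gold}). More generally, we express the threshold for learners that may alternate between several correct programs through the value of a combinatorial game (Theorem~\ref{main}).

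Second, we may use one learner that outputs a list of programs. The same game determines how long the list must be (Theorem~\ref{lists}). For languages of bounded size we construct lists whose length is almost linear in $1/p$ (Theorem~\ref{small}).
\end{abstract}

\section{Introduction and notation}

Let $L$ be an enumerable set of natural numbers, called a \emph{language}. Its elements are shown to a learner in some order. After each example the learner guesses a \emph{grammar} for $L$, that is, a program that enumerates $L$. In Gold's model~\cite{Gold} the guesses should stabilize on a correct grammar.

There are two classical ways to make this task easier. We may let the learner toss coins and ask for success with probability $p$. Or we may employ a \emph{team} of $n$ learners and ask that one of them succeed. Choosing a random member of a team gives probability $1/n$. The opposite conversion is the interesting one: how large a team is needed to replace probability $p$?

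For total computable functions this was settled by Pitt~\cite{Pitt}, using the team hierarchy of Smith~\cite{Smith}: a team of $n$ learners is always enough if and only if $p>1/(n+1)$. The proof discards programs that contradict the data and merges the others. It does not work for languages, because finitely many positive examples never show that a grammar enumerates too much.

Jain and Sharma~\cite{JS} proved that the answer for languages is really different. One deterministic learner is enough if and only if $p>2/3$. A team of $2k$ learners with $k$ successful members can be replaced by a team of two when $k$ is odd, but this fails for $k=2$. Ambainis~\cite[Sections 8 and 9]{Amb} surveys these results and singles out probabilistic language learning as an open case that lacks general theorems. As far as we know, the analog of Pitt's threshold has not been found for general $n$.

In Section~\ref{sec:teams} we prove that this threshold is $2/(n+2)$. It is a special case of a formula for learners that may alternate between $b$ correct grammars. The formula contains a constant $\theta_b$ defined by a game. In Section~\ref{sec:lists} we show that $\theta_b$ is also the threshold for list identification, a model recently studied without computability restrictions by Charikar, Pabbaraju and Tewari~\cite{CPT}. We compute $\theta_1$ and $\theta_2$; for larger $b$ we have only bounds.

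Let us fix the terminology. The language enumerated by a grammar $e$ is $W_e$, and $W_{e,s}$ is its finite part enumerated in $s$ steps. A \emph{text} for $L$ is an infinite sequence of numbers and pause symbols in which exactly the elements of $L$ occur. A \emph{learner} is a total computable function that maps finite sequences to grammars. A \emph{probabilistic learner} also receives one fair random bit with each item of the text. These conventions lose no generality, since a slow learner may repeat its previous guess until the next one is ready.

A learner \emph{$b$-identifies} $L$ on a text if all but finitely many of its guesses belong to some set of at most $b$ grammars for $L$. This is the vacillatory identification of Case~\cite{Case99}. For $b=1$ it is Gold's notion, and we say simply \emph{identifies}. When no text is mentioned, we mean all texts for $L$.

\section{Team Hierarchy}\label{sec:teams}

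\subsection{The enumeration game}

Suppose that we have $N$ grammars, and $m$ of them enumerate the target language. We would like to produce $b$ grammars, one of which is correct. The difficulty is that a group of grammars may agree for a long time and then split, while an enumerated element cannot be taken back. The following game describes this situation. It is a relative of Martin's game, which was used by Solovay~\cite{Sol} and Vereshchagin~\cite{Ver} to compare probabilistic and deterministic enumeration.

\begin{definition}
Let $1\le m\le N$ and $b\ge1$. In the game $G(N,m,b)$ Alice has sets $A_1,\dots,A_N$ and Bob has sets $B_1,\dots,B_b$, all initially empty. In round $t=1,2,\dots$ Alice chooses an $m$-element set $S\subset\{1,\dots,N\}$ and replaces every $A_i$ with $i\in S$ by
$$
X_t=\{t\}\cup\bigcup_{i\in S}A_i .
$$
Bob answers by choosing $j$ with $B_j\subset X_t$ and replacing $B_j$ by $X_t$. Alice wins if in some round he has no answer; otherwise Bob wins. The supremum of the ratios $m/N$ for which Alice has a winning strategy is denoted by $\theta_b$.
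\end{definition}

Every nonempty set in the game is one of the $X_u$, and $X_u\subset X_t$ if and only if $u\in X_t$. Put
$$
C_j=\{i\mid B_j\subset A_i\}.
$$
Bob may answer $S$ by $j$ exactly when $C_j$ meets $S$. After this answer $C_j$ becomes $S$. Every other $C_{j'}$ that meets $S$ becomes $C_{j'}\cup S$, and the rest do not change. So the game has finitely many essentially different positions. Hence one of the players has a winning strategy that can be found from $N,m,b$. If it is Alice, she wins in a bounded number of rounds.

\begin{example}\label{ex1}
If $N\ge(b+1)m$, Alice wins by playing $b+1$ disjoint sets. Thus $\theta_b\ge1/(b+1)$.
\end{example}

\begin{example}\label{ex2}
Alice wins $G(5,2,2)$. She plays $\{1,2\}$ and $\{3,4\}$, so Bob's sets become $X_1$ and $X_2$. Then she plays $\{1,3\}$. If Bob gives up $X_1$, he cannot answer $\{2,5\}$. If he gives up $X_2$, he cannot answer $\{4,5\}$.
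\end{example}

\begin{lemma}\label{values}
\textup{(a)} $\theta_1=1/2$ and $\theta_2=2/5$, and both suprema are attained.

\textup{(b)} For every $k\ge1$ we have $\theta_{3k-1}\ge 2/(5k)$, and $\theta_b\le1/(k+1)$ whenever $b\ge k(k+1)/2$.
\end{lemma}

The quadratic bound in (b) is due to Martin (see~\cite{Sol}) and, in the form that we use, to Felsner~\cite{Fel}. We prove the lemma in the Appendix.

\subsection{Probabilistic learners and teams}

\begin{definition}
A probabilistic learner \emph{identifies a class $\mathcal L$ with probability $p$} if for every $L\in\mathcal L$ and every text for $L$ it identifies $L$ on this text with probability at least $p$. A team of learners \emph{$b$-identifies} $\mathcal L$ if every $L\in\mathcal L$ is $b$-identified by some member of the team.
\end{definition}

Here is the main result of the paper.

\begin{theorem}\label{main}
Let $n,b\ge1$ and
$$
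p^*=\frac{1}{1+n(1-\theta_b)}.
$$

\textup{(a)} If $p>p^*$, then every class that is identified with probability $p$ is $b$-identified by a team of $n$ learners.

\textup{(b)} If $p<p^*$, then some class is identified with probability $p$ but is not $b$-identified by any team of $n$ learners. This also holds for $p=p^*$ if the supremum that defines $\theta_b$ is attained.
\end{theorem}

Together with Lemma~\ref{values}(a), this gives a complete answer in Gold's model.

\begin{corollary}\label{gold}
Every class of languages identified with probability $p$ is identified by a team of $n$ learners if and only if $p>2/(n+2)$. The least sufficient team size is $\lfloor 2/p\rfloor-1$.
\end{corollary}

For $b=2$ the exact condition is $p>5/(3n+5)$. As $b$ grows, $p^*$ tends to Pitt's threshold $1/(n+1)$. So the factor $2$ in Corollary~\ref{gold} is the price of settling on a single grammar.

The proof generalizes the simulations and diagonalizations of~\cite{JS}. That paper also gives general tools for deriving one diagonalization from another, and we claim no novelty for the method of part (b) when $b=1$. The new points are the matching simulation of probabilistic learners for all $n$ and the exact dependence on $b$.

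\subsection{The proof of Theorem~\ref{main}}

We first turn Bob's strategy into grammars. For finite languages this is the usual application of such games~\cite{Ver}. For infinite ones we must also make sure that a correct group is not kept waiting forever.

\begin{lemma}\label{merge}
Assume that Bob wins $G(N,m,b)$. Given $m$, $b$ and grammars $e_1,\dots,e_N$, one can compute $b$ grammars with the following property: every language that equals $W_{e_i}$ for at least $m$ values of $i$ is enumerated by one of them.
\end{lemma}

\begin{proof}
We enumerate sets $V_1,\dots,V_b$ while playing for Alice against Bob's winning strategy. At each stage $s$ we examine one $m$-element set $S$, in such a way that every $S$ is examined infinitely often. Let $Z=\bigcap_{i\in S}W_{e_i,s}$. We play $S$ if two conditions hold:
\begin{itemize}
\item $V_j\subset Z$ for all $j$ such that $C_j$ meets $S$;
\item if $S$ was last played at stage $u$, then $W_{e_i,u}\subset Z$ for all $i\in S$.
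\end{itemize}
If Bob answers by $j$, we enlarge $V_j$ to $Z$. The first condition makes this possible. It also preserves the invariant that $V_j\subset W_{e_i}$ for all $i\in C_j$.

Call $S$ \emph{recurrent} if it is played infinitely often. By the second condition, all grammars in a recurrent set enumerate the same language. Some $j$ answers this set infinitely often, so in the limit $V_j$ equals that language.

Now let $W_{e_i}=L$ for all $i\in S$. It is enough to show that some recurrent set meets $S$. If none does, then after some stage no played set meets $S$. From then on $C_j\cap S$ can change only by becoming empty, and it becomes empty whenever $j$ is used as an answer. So eventually the indices $j$ with $C_j\cap S\ne\varnothing$ form a fixed family, and their sets $V_j$ do not change. By the invariant, these are finite subsets of $L$. Hence both conditions hold for $S$ at all large stages, and $S$ is played again. This is a contradiction.
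\end{proof}

We will use three simple observations.

\emph{Search in the limit.} Call a property of finite objects \emph{checkable} if some algorithm, given an object and reading the text, outputs a sequence of yes/no answers that converges to the right one. If some object has the property, the first such object can be found in the limit: at time $s$ take the first of the initial $s$ objects that is currently accepted. Finitely many searches can be composed, each using the results of the previous ones. For example, ``$W_e$ and $L$ differ at $x$'' is a checkable property of the pair $(e,x)$.

\emph{The best grammar.} Let $E$ be a finite set of grammars. At time $s$ call $e\in E$ the \emph{best} if $W_{e,s}$ and the set of examples seen so far agree on the longest initial segment of $\{0,\dots,s\}$; ties are broken in a fixed way. The length of agreement tends to infinity for a correct grammar and is bounded for a wrong one. So if $E$ contains a grammar for $L$, the best grammar is correct for all large $s$.

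\emph{Recent guesses.} Let $\last(M,\sigma)$ be the set of the last $b$ distinct guesses of $M$ on the prefixes of $\sigma$, or of all its guesses if there are fewer. Then
\begin{itemize}
\item[$(*)$] if $M$ $b$-identifies a language on a text, then for every sufficiently long prefix $\sigma$ all later guesses belong to $\last(M,\sigma)$.
\end{itemize}
Indeed, at most $b$ guesses occur infinitely often, and eventually they are the most recent ones.

Our simulation will work on each text separately. The next lemma shows that this is enough. It is a team version of the locking sequence argument~\cite{BB,Fulk}.

\begin{lemma}\label{order}
Assume that on every text for every $L\in\mathcal L$ one of the learners $M_1,\dots,M_n$ $b$-identifies $L$. Then some team of $n$ learners $b$-identifies $\mathcal L$.
\end{lemma}

\begin{proof}
Fix $L\in\mathcal L$ and consider only sequences made of elements of $L$ and pauses. A \emph{lock} is a triple $(a,\sigma,E)$ such that $|E|\le b$ and $M_a(\tau)\in E$ for all $\tau$ extending $\sigma$. Being a lock is checkable: accept once the elements of $\sigma$ have appeared, until a violation is found.

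Let $\sigma_0$ be empty. Let $(a_j,\sigma_j,E_j)$ be the first lock such that $\sigma_j$ extends $\sigma_{j-1}$ and $a_j\notin\{a_1,\dots,a_{j-1}\}$. These triples depend on $L$ but not on the text. The $j$th new learner searches for the first $j$ of them and outputs the best grammar in its current candidate for $E_j$ (or a default grammar if it has no candidate).

Suppose that the first $j-1$ locks exist and contain no grammar for $L$. Their learners fail on all texts that extend $\sigma_{j-1}$, so $j\le n$. The $j$th lock also exists. Otherwise we could keep extending $\sigma_{j-1}$, inserting all elements of $L$ and making each remaining learner violate the conclusion of $(*)$ infinitely often. On the resulting text all $n$ learners would fail. Therefore some $E_j$ with $j\le n$ contains a grammar for $L$, and the $j$th new learner $b$-identifies $L$ on every text.
\end{proof}

\begin{proof}[Proof of \textup{(a)}]
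Since $p+n(1-\theta_b)p>1$, there are rational numbers $q\in(0,p)$ and $\theta\in(\theta_b,1)$ such that
\begin{equation}\label{budget}
p+n(1-\theta)q>1.
\end{equation}

Fix a text for a language $L$ in the class. Let $\mu(t,e)$ be the probability that the given learner changes its guess for the last time at moment $t$, and that this guess is $e$. (The first guess counts as a change.) These events are disjoint, so $\sum\mu(t,e)\le1$. Call a pair $(t,e)$ \emph{correct} if $W_e=L$, and \emph{wrong} otherwise. The correct pairs have total mass at least $p$. From the text we can compute rational approximations that decrease to $\mu(t,e)$, by looking for changes only up to time $s\ge t$.

A \emph{committee} is a finitely supported function from pairs to nonnegative rationals. Its \emph{weight} is the sum of its values. Because the approximations decrease, the pointwise inequality $P\le\mu$ is a checkable property of a committee $P$. For $j=1,2,\dots$ we look for the following objects.
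\begin{itemize}
\item $P_j$ is the first committee of weight $q$ such that
$$
D_1+\dots+D_{j-1}+P_j\le\mu .
$$
\item $D_j$ is a committee of weight $(1-\theta)q$ such that $D_j\le P_j$, supplied with a witness for each pair $(t,e)$ in its support: a number at which $W_e$ and $L$ differ. We take the first such combination of a committee and witnesses.
\end{itemize}
Both searches concern checkable properties.

The $j$th learner searches for $P_1,D_1,\dots,D_{j-1},P_j$. It clears the denominators in its current candidate for $P_j$ and obtains a list of $N$ grammars, with multiplicities proportional to their weights. Bob wins $G(N,\lceil\theta N\rceil,b)$ because $\theta>\theta_b$. The learner applies Lemma~\ref{merge} and outputs the best of the resulting $b$ grammars. It succeeds on our text whenever $P_j$ exists and gives weight at least $\theta q$ to correct pairs.

Suppose that all $n$ learners fail on this text. We show by induction that $D_1,\dots,D_n$ exist. If $D_1,\dots,D_{j-1}$ exist, their sum is at most $\mu$ and vanishes on correct pairs. These pairs have mass greater than $q$, so $P_j$ exists. Since the $j$th learner fails, $P_j$ gives weight greater than $(1-\theta)q$ to wrong pairs. So $D_j$ exists too.

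Now $D_1+\dots+D_n\le\mu$ shows that the wrong pairs have mass at least $n(1-\theta)q$. Adding the correct pairs, we get a contradiction with~\eqref{budget}. So some learner succeeds on every text, and it remains to apply Lemma~\ref{order}.
\end{proof}

\begin{proof}[Proof of \textup{(b)}]
Assume that Alice wins $G(N,m,b)$, and put $R=N+n(N-m)$. We construct $R$ learners and a class $\mathcal L$ such that every language in $\mathcal L$ is identified by at least $N$ of them, but no team of $n$ learners $b$-identifies $\mathcal L$. A uniformly chosen one of the $R$ learners succeeds with probability at least
$$
\frac NR=\frac1{1+n(1-m/N)},
$$
so this will prove both claims in (b).

\emph{The class.} We regard numbers as triples $\pair{a,u,e}$. For $1\le a\le R$ such a triple is an \emph{announcement} of grammar $e$ to learner $a$, with \emph{stamp} $u$. Triples with $a=0$ are \emph{tags}. Learner $a$ outputs the grammar from its announcement with the lexicographically largest $(u,e)$ seen so far (a default grammar if there is none). Let $\mathcal L$ consist of all languages identified by at least $N$ of these learners. We assign level $0$ to $N$ of the learners, and each of the levels $1,\dots,n$ to $N-m$ others.

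Fix a team of $n$ \emph{opponents}. We construct $L\in\mathcal L$ and a text for $L$ on which they all fail. By the operator recursion theorem~\cite{Case74}, an effective construction may use an infinite supply of grammars whose enumerations it controls. To \emph{appoint} a grammar to learner $a$ means to take an unused grammar $e$ from this supply and to create the number $\pair{a,u,e}$, where $u$ exceeds all earlier stamps.

\emph{The construction.} It consists of nested \emph{runs} that work in parallel. A run of depth $d\le n$ is started with four parameters:
\begin{itemize}
\item a group $\Gamma$ of $N$ grammars, appointed to different learners of levels at most $d$;
\item a set $J$ of $n-d$ opponents;
\item a finite sequence $\sigma$;
\item a finite set $F$ that contains the numbers in $\sigma$, the announcements of the grammars in $\Gamma$, and everything these grammars have enumerated so far.
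\end{itemize}
The \emph{stock} of the run consists of $F$ and all numbers created later by this run or its descendants. Initially we appoint grammars to the learners of level $0$. We start a run with these grammars, all opponents, the empty sequence, and the set of the $N$ announcements.

A run works in \emph{phases}. At the beginning of a phase it enumerates its current stock into every grammar of $\Gamma$, and appends this stock and a pause to $\sigma$. If $J$ is empty, it does nothing more. Otherwise it takes the next opponent $M\in J$ in cyclic order and puts $E=\last(M,\sigma)$. Then it starts a new play of $G(N,m,b)$, using Alice's winning strategy. The grammars of $\Gamma$ correspond to Alice's sets, and those of $E$ to different sets of Bob.

When Alice chooses $S$ in round $t$, the run creates a new tag $z_t$, appoints new grammars to the learners of level $d+1$, and starts a child run. The child's group consists of the $m$ grammars selected by $S$ and the $N-m$ new ones. It gets the opponents $J\setminus\{M\}$ and a copy of $\sigma$. Its set $F$ consists of $z_t$, the new announcements, and everything enumerated so far by the $m$ selected grammars. The child begins its first phase at once. By induction on the rounds, the $i$th grammar of $\Gamma$ contains $z_u$ exactly when $u\in A_i$, and
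\begin{equation}\label{tags}
\text{the stock of the child contains $z_u$ exactly when $u\in X_t$.}
\end{equation}

While the child works, the run looks for two kinds of events.
\begin{enumerate}
\item At the current step $s$, some $e\in E$ satisfies $\{u\le t\mid z_u\in W_{e,s}\}=X_t$. We count this as Bob's answer. It is legal, since enumerated sets only grow. The run stops the child with all its descendants and goes to the next round.
\item Some extension $\tau$ of $\sigma$, made of pauses and elements of the run's current stock, satisfies $M(\tau)\notin E$. The run stops the child with all its descendants, replaces $\sigma$ by $\tau$, and begins a new phase.
\end{enumerate}
The searches are dovetailed, so the run cannot stay in a round in which one of these conditions holds from some moment on.

\emph{The verification.} Every phase has finitely many rounds, since Alice wins. Thus a run that is never stopped has either $J=\varnothing$, or infinitely many phases, or a last child that is never stopped. Following the last children from the initial run, we reach a run $\rho$ of one of the first two kinds. Let $L$ be its whole stock.

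After $\rho$ is started, its ancestors do not act. So all $N$ grammars of $\rho$ enumerate exactly $L$. Their announcements belong to $L$. No later announcement is made to the same learners, because this would require restarting $\rho$ or one of its ancestors. Hence $L\in\mathcal L$.

The successive values of $\sigma$ in $\rho$ form a text for $L$ (if $J=\varnothing$, add infinitely many pauses). Each opponent in the set $J$ of $\rho$ is chosen in infinitely many phases. Each such phase ends with an event of the second kind, so this opponent fails by $(*)$.

Every other opponent $M$ was chosen by some ancestor of $\rho$ in its last phase. Our text extends the sequence of this ancestor and uses only its stock. Since no event of the second kind occurs, all later guesses of $M$ belong to the corresponding set $E$. Let $t$ be the last round of that phase. The language $L$ contains the set $F$ of the last child and is contained in its stock. By~\eqref{tags} we have $\{u\le t\mid z_u\in L\}=X_t$. A grammar for $L$ in $E$ would therefore cause an event of the first kind. So $E$ contains no such grammar, and $M$ fails too.
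\end{proof}

\subsection{Teams with several successful members}

If the original learner is itself a team, rounding matters. The same proof gives the exact condition, and it explains the different behavior of odd and even teams found in~\cite{JS}.

\begin{theorem}
Let $2\le N\le R$. The following are equivalent:

\textup{(a)} whenever $R$ learners are given and every language of a class is identified by at least $N$ of them, this class is identified by a team of $n$ learners;

\textup{(b)} $R<N+n\lceil N/2\rceil$.
\end{theorem}

\begin{proof}
Alice wins $G(N,\lfloor N/2\rfloor,1)$ by Example~\ref{ex1}. So the last construction refutes (a) for $R=N+n\lceil N/2\rceil$. Adding idle learners refutes it for all larger $R$.

Conversely, repeat the proof of Theorem~\ref{main}(a), letting $\mu(t,e)$ be the number of learners whose last change is to $e$ at moment $t$. Use integer committees $P_j$ of weight $N$ and $D_j$ of weight $\lceil N/2\rceil$. The $j$th learner outputs a grammar for the set of numbers that are enumerated by a strict majority of $P_j$. If it fails, then wrong pairs have weight at least $\lceil N/2\rceil$ in $P_j$, so $D_j$ exists. If all $n$ learners fail, then $R\ge N+n\lceil N/2\rceil$.
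\end{proof}

\section{Lists of grammars}\label{sec:lists}

Up to now the probabilistic learner had to converge to a single grammar. A weaker requirement is that all but finitely many of its guesses be grammars for $L$. We then say that it identifies $L$ \emph{semantically} (behaviorally correct identification~\cite{CL}). Semantic identification of a class with probability $p$ is defined as before. In this section we replace such learners by lists.

\subsection{The length of a list}

\begin{definition}
A \emph{$b$-list learner} is a total computable function that maps finite sequences to lists of $b$ grammars. It identifies a class $\mathcal L$ if, on every text for every $L\in\mathcal L$, all but finitely many of its lists contain a grammar for $L$.
\end{definition}

This is the computable version of the model in~\cite{CPT}. If equality of languages could be tested, $p>b^{-1}(1+b^{-1})^{-1}=1/(b+1)$ would be enough: we could list the languages that are currently guessed with probability greater than $1/(b+1)$. For computable learners the threshold is different.

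\begin{theorem}\label{lists}
\textup{(a)} If $p>\theta_b$, then every class that is semantically identified with probability $p$ is identified by a $b$-list learner.

\textup{(b)} If $p<\theta_b$, then some class is semantically identified with probability $p$ but is not identified by any $b$-list learner. This also holds for $p=\theta_b$ if the supremum is attained.
\end{theorem}

\begin{proof}[Proof of \textup{(a)}]
Choose a rational $\theta\in(\theta_b,p)$. After $t$ items of the text, compute the guesses for all $N=2^t$ outcomes of the coin tosses. Apply Lemma~\ref{merge} to them with $m=\lceil\theta N\rceil$, and output the resulting list. The probability that all guesses from time $t$ on are correct increases to a limit that is at least $p$. So for large $t$ at least $m$ of the $N$ grammars are correct.
\end{proof}

Part (b) is proved in the Appendix. By Lemma~\ref{values}, lists of length two are enough if and only if $p>2/5$. As $p\to0$, length $(1/2+o(1))/p^2$ is sufficient and length $(6/5-o(1))/p$ is necessary.

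\subsection{Languages of restricted size}

The conversion in Theorem~\ref{lists}(a) needs no additional examples: the list is correct at every moment when the probabilistic guess is correct with probability at least $\theta$. In this form the question makes sense for finite languages too, for example for sets of $d$-bit strings. For them the quadratic bound, which is also the one used for finite sets in~\cite{Ver}, can be replaced by an almost linear one.

\begin{theorem}\label{small}
Given grammars $e_1,\dots,e_N$, a rational $\theta\in(0,1)$ and an integer $\ell\ge0$, one can compute
$$
b=\left\lfloor\frac1\theta\ln\frac{(\ell+1)^2}{\theta}\right\rfloor+1
$$
grammars such that every language of size at most $\ell$ that is enumerated by at least $\theta N$ of the given grammars is enumerated by one of the new ones.
\end{theorem}

For sets of $d$-bit strings this is $O((d+\log(1/\theta))/\theta)$ grammars, while $\lfloor1/\theta\rfloor$ are needed whenever there are that many different sets.

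The main step is to show that Alice cannot win quickly. As with the marking games in~\cite{VV,Mil}, we obtain a deterministic on-line strategy from a random one. Here the random strategy is a step of the growth process of Diaconis and Fulton~\cite{DF}. We need their commutativity property and include its short proof.

\begin{lemma}\label{short}
If $T(1-m/N)^b<1$, then Bob has a computable strategy that answers the first $T$ moves in $G(N,m,b)$.
\end{lemma}

\begin{proof}
We give Bob an unlimited supply of empty sets and show that he uses at most $b$ of them.

Consider a graph whose vertices are $0$ and the rounds played so far. The \emph{position} of an index $i$ is the last round in which Alice chose $i$, or $0$ if there is none. From a round $u$ we draw $m$ edges. They lead to the positions that the $m$ indices chosen in this round had just before it. If $v$ is reachable from $u$, then $X_v\subset X_u$, where $X_0=\varnothing$. A vertex $u\ge1$ is \emph{occupied} if $X_u$ is one of Bob's sets. The number of occupied vertices is the number of sets he has used.

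A \emph{probe} starts at a vertex and follows uniformly random edges until it is at an occupied vertex or at $0$. (It may stop without moving.) If it stops at an occupied vertex, it vacates this vertex.

When several probes are released one after another, the distribution of the final occupied set does not depend on their order. It is enough to check this for two probes. Move each of them to its first occupied vertex, or to $0$, without vacating anything. If they arrive at different vertices, or both at $0$, the order is irrelevant. If they arrive at the same occupied vertex $u$, then in either order $u$ is vacated and one probe continues from $u$.

Now make the following thought experiment. Choose $b$ indices independently and uniformly from $\{1,\dots,N\}$, and release probes from their positions. Let $\Phi$ be the expected number of vertices that remain occupied. Initially $\Phi=0$, and the actual number of occupied vertices never exceeds $b+\Phi$.

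Suppose that Alice plays $S$ in round $t$. Let Bob choose $i\in S$ uniformly and release a probe from the old position of $i$. He answers with the set at the vertex that the probe vacates, or with an unused set if it stops at $0$. This answer is legal, and $t$ becomes occupied.

To estimate the mean of the new value of $\Phi$, condition on the number $h$ of sampled indices that fall in $S$, and on the other sampled indices. If $h\ge1$, then one of the $h$ probes vacates $t$. The remaining $h-1$ move to the old positions of independent uniform elements of $S$. Together with Bob's probe, we get $h$ such probes, exactly as in the experiment that defines the old value of $\Phi$. Since the order does not matter, the conditional expectations are equal. If $h=0$, then $t$ stays occupied and the old graph receives one extra probe. Releasing this probe last, we see that the conditional expectation increases by at most $1$.

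The case $h=0$ has probability $(1-m/N)^b$. So some legal answer increases $\Phi$ by at most this amount, and Bob can find it by computing $\Phi$ for every answer. During $T$ rounds we then have $\Phi<1$, so at most $b$ vertices are occupied.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{small}]
Put $m=\lceil\theta N\rceil$ and $T=\lfloor(\ell+1)^2/\theta\rfloor$. Then $T(1-m/N)^b\le Te^{-\theta b}<1$, and we let Bob use Lemma~\ref{short}.

We enumerate sets $V_1,\dots,V_b$. Suppose that at some moment $m$ of the given grammars have enumerated exactly the same set $Z$, where $|Z|\le\ell$ and $Z$ differs from all current $V_j$. Then we play these $m$ indices for Alice. If Bob answers by $j$, we enlarge $V_j$ to $Z$. This is possible because, by induction, $i\in C_j$ implies that $V_j$ is contained in the part of $W_{e_i}$ enumerated so far.

Let us count the rounds that are started. Each grammar passes through at most $\ell+1$ sets of size at most $\ell$. So at most $(\ell+1)/\theta$ different sets $Z$ are ever played. A set $Z$ is played again only after some round has enlarged the $V_j$ that was equal to $Z$. We charge the repetition to that round. Each round is charged at most once, and its set is strictly larger than the repeated one. Thus the rounds split into chains of length at most $\ell+1$, each beginning with the first play of some set.

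So at most $T$ rounds are started, and Bob answers all of them. After the last round, every language in the statement is among the $V_j$; otherwise it would cause another round.
\end{proof}

\section*{An open question}

We have not determined the order of $\theta_b$. Is it true that $\theta_b=O(1/b)$? By Theorem~\ref{lists}, this would mean that lists of length $O(1/p)$ always replace semantic identification with probability $p$.

\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{values}]
We start with (b). Felsner~\cite{Fel} proved the following. If the elements of a partial order of width at most $k$ are presented one at a time, each being maximal when it appears, then they can be assigned on-line to $k(k+1)/2$ chains.

Order the sets $X_t$ by inclusion. Each of them is maximal when it appears, and incomparable ones come from disjoint moves of Alice. So for $m/N>1/(k+1)$ the width is at most $k$. Bob wins by keeping the top element of the $j$th chain in $B_j$. This proves the upper bound.

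For the lower bound, let Alice use the strategy of Example~\ref{ex2} on $k$ disjoint blocks of five indices. She leaves a block as soon as Bob has used three sets in it. He cannot avoid this without losing, and a set used in one block is useless in the others. So she wins $G(5k,2,3k-1)$.

Now we prove (a). The upper bound with $k=1$ and Example~\ref{ex1} give $\theta_1=1/2$. In view of Example~\ref{ex2}, it remains to show that Bob wins $G(N,m,2)$ when $N<5m/2$.

Both $C_1$ and $C_2$ always have at least $m$ elements. They are always nested or disjoint: after a round one of them is $S$, and the other either contains $S$ or misses it. Bob maintains the inequality $|C_1\cup C_2|>N-m$, which holds initially and guarantees that he has an answer. Note that $N-m<3m/2$.

Suppose first that the sets are nested, say $C_1\subset C_2$. If $S$ meets $C_1$, Bob answers by $1$, and the union does not decrease. Otherwise he answers by $2$, and the sets become disjoint, with at least $2m$ elements in total.

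Suppose now that the sets are disjoint. If $S$ meets only one of them, Bob uses that one, and they remain disjoint. If $S$ meets both, we may assume that $|S\cap C_2|\le m/2$. He answers by $1$, and the new union $C_2\cup S$ has at least $3m/2$ elements.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lists}\textup{(b)}]
Assume that Alice wins $G(N,m,b)$. For each program $c$ that computes a $b$-list learner $M$ we construct a nonempty language $L_c$ on which $M$ fails. Then we give $N$ learners such that every $L_c$ is semantically identified by at least $m$ of them. This yields probability $m/N$ for the class of all $L_c$, as required. All numbers used for $L_c$ have the form $\pair{c,x}$. One of them, $z_0$, is put into $L_c$ from the start.

One play of the game defeats only one list. We need to defeat infinitely many lists while keeping the same $m$ learners correct, so the plays have to be coordinated.

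Fix Alice's winning strategy. A \emph{history} is an initial part of a play that follows this strategy and ends with her move. There are finitely many histories. Give them distinct ranks so that longer histories have higher ranks.

An \emph{attack} consists of a finite sequence $\sigma$ and a play against the $b$ grammars in $M(\sigma)$. For each round $u$ the attack creates a new number $z_u$, used by no other attack. Round $t$ is \emph{answered} at stage $s$ if
$$
\{u\le t\mid z_u\in W_{e,s}\}=X_t
$$
for some $e$ in $M(\sigma)$. As before, this gives a legal answer for Bob.

An attack is \emph{open} when it starts, and may later be \emph{closed} forever. For an open attack in round $t$, its \emph{value} is $\{z_u\mid u\in X_t\}$ and its \emph{$i$th version} is $\{z_u\mid u\in A_i\}$. For a closed attack, the value and all versions consist of all the numbers that it has created. Versions only grow. A value can lose elements only when the attack goes to the next round.

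At stage $s$ we do two things.
\begin{enumerate}
\item If the current round of some open attack is answered, we take the oldest such attack and make Alice's next move in it. We close all younger attacks. We also close all older attacks whose histories have lower rank than its new history.
\item We start a new attack, with Alice's first move. To form its sequence, we take the sequence of the youngest open attack (the empty sequence if there is none). Then we append $z_0$ and the elements of the current values of all earlier attacks.
\end{enumerate}
Each attack changes finitely many times. Let $L_c$ consist of $z_0$ and the elements of all final values.

Let $\pi$ be the history of highest rank that is reached by infinitely many attacks, and let $S$ be its last move. After some stage no attack newly reaches a higher rank. Call an attack \emph{good} if it reaches $\pi$ after that stage. At that moment all older open attacks have rank at least that of $\pi$. So neither they nor the good attack ever move again. A younger attack cannot close the good one either, since it would have to reach a higher rank. Thus every good attack stays open with history $\pi$, and its last round is never answered.

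The sequences of the good attacks extend one another. They contain only elements of $L_c$. Indeed, no older attack moves after a good attack is started, since this would close it, and closing an attack only increases its value. Every element of $L_c$ occurs in all sufficiently late ones. So these sequences are prefixes of a text for $L_c$. For a good attack with sequence $\sigma$, the list $M(\sigma)$ contains no grammar for $L_c$, since such a grammar would answer the last round. Hence $M$ fails infinitely often on this text.

An attack cannot stay open forever with a rank lower than that of $\pi$, because a younger good attack would close it. So all but finitely many attacks are eventually closed or end with history $\pi$. For these attacks and for $i\in S$, the final $i$th version equals the final value. Call the finitely many other attacks \emph{exceptional}.

Now we define the $i$th learner. It reads $c$ from the first number in the text. After $s$ items it simulates $s$ computation steps of the construction for $c$. It declares an attack \emph{suspended} if, after the last completed stage, this attack is open and Alice's last move in it does not contain $i$. The learner outputs a grammar that continues the simulation and enumerates:
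\begin{itemize}
\item $z_0$ and the examples seen so far;
\item the $i$th versions of all attacks that were not suspended, including future ones;
\item the $i$th version of a suspended attack, provided that this attack later moves or is closed.
\end{itemize}

Let $i\in S$. If a non-exceptional attack is suspended, it must change later. So in every case the grammar enumerates its final value, and none of its other numbers. For large $s$ the simulation has reached the final history of each exceptional attack, and the text has shown its finite final value. If $i$ belongs to the last move of this attack, the $i$th version equals that value. Otherwise the attack stays suspended, and its value is supplied by the examples.

Thus, on every text for $L_c$, all sufficiently late guesses of each learner $i\in S$ enumerate exactly $L_c$. In particular, $L_c$ is enumerable. Since $|S|=m$, the proof is complete.
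\end{proof}

\end{document}
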